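\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Stable denoising in the SUNLayer model:\\ a short proof without spherical designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SUNLayer is an idealized layer of a generative network, with one neuron for each point of a sphere. The main theorem of Jin, Mixon and Villar places every critical point of its denoising objective near the true parameter or its antipode, and controls the error by the harmonic components of the noise. We prove this theorem with one directional derivative and one application of the Cauchy--Schwarz inequality. The spherical designs and tight frames of the original proof are replaced by the fact that point evaluations span the dual of a finite-dimensional space of functions. The argument also sharpens both estimates, and examples show that the new bounds are attained.
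\end{abstract}

\section{Introduction}

A generative model can denoise a signal by fitting the model's parameter to the noisy observation. The fit is a nonconvex problem, so a local method can only be expected to reach a critical point. One would therefore like to know that all critical points carry information about the signal.

Jin, Mixon and Villar \cite[Theorem~4]{JMV} give such a guarantee for their SUNLayer model. Part~(a) of their theorem locates the critical points in terms of a noise parameter $\epsilon$. Part~(b) bounds $\epsilon$ by the norms of the harmonic components of the noise. This note gives a simpler proof of both parts.

\subsection{Related works}

Recovery guarantees with generative priors were obtained in \cite{BJPD} for compressed sensing, and in \cite{HHHV} for denoising with random ReLU networks. For SUNLayer, the only earlier proof we know is the one in \cite{JMV}. For part~(a), it introduces a Lagrange multiplier, shows that the multiplier is nonzero, solves for the critical point and estimates the resulting quotient. For part~(b), it samples the noise on spherical designs, proves that the associated kernels form tight frames, and estimates the frame coefficients. This requires designs of arbitrary strength in every dimension, whose existence is a theorem of Seymour and Zaslavsky \cite{SZ}.

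We keep the first step of \cite{JMV}, the harmonic expansion of the objective. Our other two tools are also known. Differentiating in the tangent direction that points to the signal is standard for single-index models; see \cite{BGJ} and, for the noiseless spherical case, \cite[Section~4.1]{BPZ}. Writing a linear functional as a combination of point evaluations is the classical construction of interpolatory quadrature rules.

\subsection{Main contributions}

The main observation is that the sum defining $\epsilon$ is a quadrature rule applied to a polynomial of low degree. It therefore equals an integral, which can be estimated directly. The size of the coefficients never enters, so no frame is needed to control them and no design is needed to build a frame. For part~(a), a single tangential derivative bounds the sine of the error, with no multiplier to estimate.

The only outside facts we use are those needed to state the theorem (Section~\ref{sec:prelim}). The proof is in Section~\ref{sec:analysis}. Three points in the printed statement of \cite{JMV} must be read as in its proof:
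\begin{enumerate}
\item The inequality in (a) is not strict when $\epsilon=0$. We prove strictness whenever $\epsilon>0$.
\item Part (b) concerns a suitably chosen decomposition of the noise. We prove it for a class of decompositions that contains those built from designs in \cite{JMV}.
\item The proof of (b) gives the sphere total mass $1$, although other parts of \cite{JMV} use surface measure. We treat all normalizations at once, and obtain the printed inequality for every normalization in which it is true.
\end{enumerate}
Section~\ref{sec:examples} shows that the statement is false without any one of these qualifications.

\section{The SUNLayer model}

Let $n\geq1$, and give the unit sphere $S^n\subset\mathbb R^{n+1}$ the rotation-invariant measure of total mass $V>0$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the real space $\mathscr L^2(S^n)$, and $|\cdot|$ for the Euclidean norm. For $x\in\mathbb R^{n+1}$, let $f_x(\sigma)=x\cdot\sigma$. The layer with activation function $\theta$ sends $x\in S^n$ to $\theta\circ f_x\in\mathscr L^2(S^n)$.

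\subsection{Denoising}

We observe $y=\theta\circ f_{x^\sharp}+\eta$, where $x^\sharp\in S^n$ is unknown and $\eta\in\mathscr L^2(S^n)$ is noise. The denoising objective is
\[
E(x)=\|\theta\circ f_x-y\|^2,\qquad x\in S^n.
\]
A point is \emph{critical} if the derivative of $E$ vanishes there in every direction tangent to $S^n$.

\section{Preliminaries: spherical harmonics}\label{sec:prelim}

Let $\mathcal H_k$ consist of the restrictions to $S^n$ of harmonic homogeneous polynomials of degree $k$. Given an orthonormal basis $\{Y_j\}$ of $\mathcal H_k$, put $F_k(\sigma,\tau)=\sum_jY_j(\sigma)Y_j(\tau)$. The following is textbook material \cite[Chapter~1]{DX}.

\begin{proposition}
The space $\mathscr L^2(S^n)$ is the orthogonal direct sum of the spaces $\mathcal H_k$, $k\geq0$. Moreover, $F_k(\sigma,\tau)=\varphi_{n,k}(\sigma\cdot\tau)$ for a polynomial $\varphi_{n,k}$ of degree $k$, the suitably normalized Gegenbauer polynomial.
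\end{proposition}

Write $h_k$ for the component in $\mathcal H_k$ of $h\in\mathscr L^2(S^n)$. By the definition of $F_k$,
\begin{equation}\label{eq:repr}
\langle h,F_k(x,\cdot)\rangle=h_k(x).
\end{equation}
The norm $\|f_u\|$ is the same for all unit vectors $u$, and the squares of the $n+1$ coordinate functions sum to $1$. Hence
\begin{equation}\label{eq:kappa}
\|f_u\|=\kappa:=\sqrt{V/(n+1)}\qquad\text{for }u\in S^n.
\end{equation}

\section{Analysis}\label{sec:analysis}

As in \cite{JMV}, we take a polynomial activation function and square its coefficients:
\[
\theta=\sum_{k=0}^Ka_k\varphi_{n,k},\qquad g_\theta:=\sum_{k=0}^Ka_k^2\varphi_{n,k}.
\]
Since $\theta\circ f_x=\sum_ka_kF_k(x,\cdot)$, equation \eqref{eq:repr} gives $\langle\theta\circ f_x,h\rangle=\sum_ka_kh_k(x)$. Taking $h$ to be $\theta\circ f_x$, $\theta\circ f_{x^\sharp}$ and $\eta$ in turn, we get
\begin{equation}\label{eq:E}
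E(x)=g_\theta(1)+\|y\|^2-2\Big(g_\theta(x\cdot x^\sharp)+\sum_{k=0}^Ka_k\eta_k(x)\Big).
\end{equation}

\subsection{Noiseless case}

If $\eta=0$ and $g_\theta'>0$ on $[-1,1]$, then \eqref{eq:E} is a function of $x\cdot x^\sharp$ with negative derivative. Its critical points are thus $\pm x^\sharp$, and only $x^\sharp$ is a local minimizer. This recovers \cite[Theorem~3]{JMV}, which is not needed below.

\subsection{Denoising}

Let $\Pi_k$ be the space of functions on $S^n$ given by polynomials of degree at most $k$.

\begin{definition}
A \emph{decomposition} of $\eta$ is a choice, for each $k\geq0$, of finitely many numbers $e_{k,i}\in\mathbb R$ and points $\sigma_{k,i}\in S^n$ such that
\begin{equation}\label{eq:dec}
\eta_k(x)=\sum_{i=1}^{d_k}e_{k,i}\,\varphi_{n,k}(x\cdot\sigma_{k,i})\qquad\text{for all }x\in S^n.
\end{equation}
It is \emph{exact} if, for each $k$,
\begin{equation}\label{eq:exact}
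\langle\eta_k,p\rangle=\sum_{i=1}^{d_k}e_{k,i}\,p(\sigma_{k,i})\qquad\text{for all }p\in\Pi_k.
\end{equation}
\end{definition}

The right side of \eqref{eq:dec} is a polynomial on $\mathbb R^{n+1}$ with gradient
\[
B_k(x):=\sum_{i=1}^{d_k}e_{k,i}\,\varphi_{n,k}'(x\cdot\sigma_{k,i})\,\sigma_{k,i}.
\]
With $B:=\sum_{k=0}^Ka_kB_k$, the parameters of \cite{JMV} are
\[
\epsilon:=\sup_{x\in S^n}|B(x)|,\qquad T:=\inf_{t\in[-1,1]}|g_\theta'(t)|,\qquad M_k:=\max_{t\in[-1,1]}|\varphi_{n,k}'(t)|.
\]

\begin{theorem}\label{thm:main}
Let $\theta=\sum_{k=0}^Ka_k\varphi_{n,k}$ and $y=\theta\circ f_{x^\sharp}+\eta$.
\begin{enumerate}
\item[\textbf{(a)}] For any decomposition of $\eta$ with $\epsilon<T$, every critical point $\hat x$ of $E$ satisfies
\[
|\hat x\cdot x^\sharp|\;\geq\;\sqrt{1-\epsilon^2/T^2}\;\geq\;1-\frac{2\epsilon}{T+\epsilon},
\]
and the second inequality is strict if $\epsilon>0$.
\item[\textbf{(b)}] Exact decompositions of $\eta$ exist, and each of them satisfies
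\[
\epsilon\leq\kappa\sum_{k=1}^KM_k|a_k|\,\|\eta_k\|.
\]
In particular, $\epsilon\leq\sum_{k=1}^KM_k|a_k|\,\|\eta_k\|$ when $V=1$, and more generally when $V\leq n+1$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $t=\hat x\cdot x^\sharp$ and $v=x^\sharp-t\hat x$. Then $v$ is tangent to $S^n$ at $\hat x$, and $v\cdot x^\sharp=|v|^2=1-t^2$. The derivative of \eqref{eq:E} along $v$ vanishes at $\hat x$, so
\[
g_\theta'(t)\,|v|^2=-B(\hat x)\cdot v.
\]
Hence $T|v|^2\leq\epsilon|v|$, which gives $1-t^2=|v|^2\leq r^2$ with $r=\epsilon/T<1$. Finally,
\[
\sqrt{1-r^2}\;\geq\;1-r\;\geq\;\frac{1-r}{1+r}\;=\;1-\frac{2\epsilon}{T+\epsilon},
\]
with strict inequalities if $r>0$.
\end{proof}

For part (b), we first check that exact decompositions are always available.

\begin{lemma}\label{lem:exist}
Every $\eta\in\mathscr L^2(S^n)$ has an exact decomposition.
\end{lemma}

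\begin{proof}
The evaluations $p\mapsto p(\sigma)$, $\sigma\in S^n$, span the dual of the finite-dimensional space $\Pi_k$, because only $p=0$ is annihilated by all of them. So $p\mapsto\langle\eta_k,p\rangle$ is a finite linear combination of evaluations, which is \eqref{eq:exact}. Taking $p=F_k(x,\cdot)$ and using \eqref{eq:repr} gives \eqref{eq:dec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Existence is Lemma~\ref{lem:exist}. Fix an exact decomposition, $k\geq1$ and $x,u\in S^n$. The function $p(\sigma)=\varphi_{n,k}'(x\cdot\sigma)\,(u\cdot\sigma)$ belongs to $\Pi_k$, and $\|p\|\leq M_k\|f_u\|=\kappa M_k$ by \eqref{eq:kappa}. By \eqref{eq:exact} and Cauchy--Schwarz,
\begin{equation}\label{eq:key}
u\cdot B_k(x)=\sum_{i=1}^{d_k}e_{k,i}\,p(\sigma_{k,i})=\langle\eta_k,p\rangle\leq\kappa M_k\|\eta_k\|.
\end{equation}
As $u$ is arbitrary, $|B_k(x)|\leq\kappa M_k\|\eta_k\|$. Since $B_0=0$, the triangle inequality finishes the proof.
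\end{proof}

\section{Examples}\label{sec:examples}

This section compares Theorem~\ref{thm:main} with the statement in \cite{JMV}. Nothing in it is used in the proof above.

\subsection{The original decomposition}

In \cite{JMV}, part (b) is proved with $V=1$, coefficients $e_{k,i}=\eta_k(\sigma_{k,i})/d_k$, and points that form a spherical design, so that
\[
\frac1{d_k}\sum_{i=1}^{d_k}q(\sigma_{k,i})=\int_{S^n}q\qquad\text{for all }q\in\Pi_{2k}.
\]
Taking $q=\eta_kp$ shows that this decomposition is exact. For general $V$, the same holds with $e_{k,i}=V\eta_k(\sigma_{k,i})/d_k$. Moreover, the equalities in \eqref{eq:key} show that all exact decompositions have the same $B_k$ on $S^n$. Lemma~\ref{lem:exist} therefore produces \emph{the same number} $\epsilon$ as the designs do.

The closing estimate of \cite{JMV} applies to any decomposition with $e_{k,i}=\eta_k(\sigma_{k,i})/d_k$, whether or not its points form a design. That estimate needs no frame theory either. Pairing \eqref{eq:dec} with $\eta_k$ gives $\|\eta_k\|^2=d_k\sum_ie_{k,i}^2\geq(\sum_i|e_{k,i}|)^2$, and so $|B_k(x)|\leq M_k\|\eta_k\|$.

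\subsection{Linear activation}

The coordinate functions divided by $\kappa$ form an orthonormal basis of $\mathcal H_1$, so $\varphi_{n,1}(t)=t/\kappa^2$. Let $\theta(t)=t$ and $\eta=f_w$ with $|w|<1$. Every decomposition has $B_1=w$, and therefore
\[
a_1=T=\kappa^2,\qquad \epsilon=\kappa^2|w|<T,\qquad M_1|a_1|\,\|\eta_1\|=\kappa|w|.
\]
Thus the first bound in Theorem~\ref{thm:main}(b) is an equality. If $w\neq0$ and $V>n+1$, as for surface measure on $S^2$, the bound without the factor $\kappa$ fails for every decomposition.

The critical points are $\hat x=\pm(x^\sharp+w)/|x^\sharp+w|$. For any prescribed $|w|<1$, we may choose the direction of $w$ so that $w\cdot x^\sharp=-|w|^2$. Then
\[
|\hat x\cdot x^\sharp|=\sqrt{1-|w|^2}=\sqrt{1-\epsilon^2/T^2},
\]
so the first bound in Theorem~\ref{thm:main}(a) is attained for every value of $\epsilon/T$ in $[0,1)$. At $w=0$, a strict inequality would read $1>1$.

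\subsection{A decomposition that is not exact}

Part (b) cannot hold for all decompositions. We have $\varphi_{n,2}(t)=c\,((n+1)t^2-1)$ for some $c>0$. If $\sigma_{2,1},\dots,\sigma_{2,n+1}$ is an orthonormal basis of $\mathbb R^{n+1}$, then $\sum_i\varphi_{n,2}(x\cdot\sigma_{2,i})=0$ on $S^n$. Taking $e_{2,i}=1$, and all other coefficients zero, gives a decomposition of $\eta=0$ with $B_2(x)=2c(n+1)x$.

Let $\theta=\varphi_{n,1}+\delta\varphi_{n,2}$ with $\delta>0$. Then $\epsilon=2c(n+1)\delta$, and $T\to\kappa^{-2}$ as $\delta\to0$. For small $\delta$ we have $0<\epsilon<T$, although every $\|\eta_k\|$ is zero.

\section{Discussion}

The two parts of Theorem~\ref{thm:main} combine into a guarantee that mentions no decomposition. If $T>0$, every critical point satisfies
\[
\sin\angle(\hat x,x^\sharp)\leq\frac{\kappa}{T}\sum_{k=1}^KM_k|a_k|\,\|\eta_k\|.
\]
Indeed, this is trivial when the right side is at least $1$, and otherwise an exact decomposition has $\epsilon<T$. The angle from $\hat x$ to the nearer of $\pm x^\sharp$ is thus at most linear in the noise, whereas the bound $1-2\epsilon/(T+\epsilon)$ allows an angle of order $\sqrt{\epsilon/T}$. Like the original theorem, this result concerns one layer, and we do not address how errors accumulate over several layers.

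\end{document}
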